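# THE EVALUATION COST OF LANDSCAPE EQUIVALENCE FOR LINEAR EXTENSIONS OF MULTI-STATE ENERGIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The LEMON relaxation averages an energy on $n$ variables with $k$ states under independent rounding and adds a concave attractor. For a small enough attractor slope, its local minima are exactly the one-flip local minima of the energy. For a black-box energy, however, the average involves $k^n$ values. We determine how far this number can be reduced among continuous extensions on the same domain that are linear in the energy and exact on unary terms.

The answer depends on the *distortion* $L$, the largest factor by which an extension overestimates LEMON's value on a squared sum of unary terms. For $1\le L\le n$, the least number $N^*$ of energy values per point that allows LEMON's set of local minima, for every energy, satisfies
$$\log N^*=\Theta\big((n/L)\log k+\log(nk)\big).$$
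If an extension agrees with LEMON on pairwise energies, and one fixed attractor excludes fractional local minima for all integer energies, then it is LEMON's extension. With no limit on distortion, $2n(k-1)+2$ values suffice, and $O(n^2k^2)$ values suffice for an extension that is continuously differentiable inside every face.

## 1 INTRODUCTION

**Discrete optimization.** Local search looks for an assignment that no change of one variable improves. A continuous relaxation is a faithful substitute for this search when it has the same local minima. Banerjee et al. (2026) obtained this property, called landscape equivalence, for Ising models. LEMON (Anonymous, 2027) obtains it for every finite-state energy and identifies the exact range of attractor slopes for which it holds.

LEMON uses the multilinear extension, which is cheap when each cost involves few variables. Number partitioning, one of its four applications, has a single cost involving all variables. Its extension is a sum of $k^n$ terms, and the solver evaluates it only where all variables but one are integral. We ask whether the landscape theorem needs this sum.

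**Continuous relaxations.** The multilinear extension is standard in submodular maximization (Calinescu et al., 2011). The Lovász extension (Lovász, 1983) and its multi-state form (Bach, 2019) need only linearly many energy values, but they can lose one-flip local minima. Karalias et al. (2022) develop a general class of sparse extensions, essentially the binary case of the class studied here, and prove that global minima are preserved. Adamczyk et al. (2026) interpolate between the multilinear and Lovász extensions with correlated Gaussians to study submodular functions. To our knowledge, neither a landscape-equivalent extension of polynomial cost nor a superlinear lower bound on that cost was known.

Our distortion is a form of spectral independence (Anari et al., 2020). Anari et al. (2021) derive entropy inequalities from spectral independence under all external fields, and Chen & Eldan (2022) derive them along localization martingales. Our lower bound is an inequality of this type. Its hypothesis is the absence of fractional local minima, and it assumes neither differentiability nor closure under external fields.

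**Our approach.** An extension assigns a rounding distribution to each fractional point. If that distribution has too little entropy somewhere, we use its log-probabilities to build an energy with a fractional local minimum. For the upper bounds, we let variables share randomness in such a way that revealing part of it leaves another distribution of the same family.

**Contributions.** All results concern continuous extensions that are linear in the energy and exact on unary terms.

- We determine the cost of landscape equivalence at every distortion, up to a constant factor in its logarithm (Theorem 4.1). The lower bound $k^{n/L}$ has the correct leading exponent when $k$, $L$ and $n/(L\log n)$ are large.
- We prove that pairwise independent rounding must be fully independent if a fixed attractor excludes fractional local minima for all integer energies (Corollary 4.3).
- We give extensions of polynomial cost for which LEMON's landscape theorems hold unchanged, with the same attractors and the same sharp slope threshold (Section 5).

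## 2 MULTI-STATE OPTIMIZATION

**Number partitioning.** Consider dividing integers $a_1,\dots,a_n$ into two subsets. Under uniform independent rounding, the expected discrepancy is $\mathbb E|X|$, where $X=\sum_i\pm a_i$. Appending an item of size one raises this expectation by exactly $\Pr[X=0]$. Evaluating the multilinear extension exactly therefore counts perfect partitions, although the energy of one assignment is easy to compute.

**General formulation.** Fix $n,k\ge2$, and write $\mathbb H=[k]^n$ and $D=n(k-1)$. An *energy* is any function $\mathcal E:\mathbb H\to\mathbb R$. It is *unary* if it has the form $\sum_i c_i(s_i)$, and *pairwise* if it is a sum of functions of at most two variables. A *flip* of $s$ changes one label $s_i$ to some $b\ne s_i$, and $\Delta_i^b(s)$ denotes the resulting energy change. The assignment is a *one-flip local minimum* if none of these changes is negative.

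## 3 CONTINUOUS RELAXATION

**Simplex representation.** Let $\mathbb Q$ be the product of $n$ probability simplices on $[k]$. It has dimension $D$, and $v_s$ denotes its vertex corresponding to $s$. Other points are *fractional*. The multilinear extension is $\mathcal E_{\mathbb Q}(p)=\sum_s\mathcal E(s)\prod_i p_{i,s_i}$.

An *admissible attractor* is a sum $\mathcal A(p)=\sum_i\alpha_i(p_i)$. Each $\alpha_i$ is $C^1$ and strictly concave near the simplex, vanishes at its vertices, and has inward slope $\rho_i>0$ along every edge. Lemmas A.3 and A.4 of Anonymous (2027) show that the local minima of $\mathcal E_{\mathbb Q}+\mathcal A$ are strict and form the set
$$\{v_s:\ \Delta_i^b(s)+\rho_i>0\ \text{ for all } i \text{ and } b\ne s_i\}.\tag{1}$$
Their landscape theorems follow from (1). For example, if $\mathcal E$ is integer-valued and all $\rho_i\le1$, then (1) is the set of embedded one-flip local minima.

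**Definition 3.1 (Extension).** An *extension* is a continuous map $\phi:\mathbb Q\to\mathbb R^{\mathbb H}$ such that $\phi(v_s)$ is the point mass at $s$ and
$$\sum_{s:\,s_i=a}\phi_s(p)=p_{i,a}\qquad\text{for all }p,i,a.$$
We write $\mathcal E_\phi(p)=\sum_s\phi_s(p)\mathcal E(s)$. The *cost* $N(\phi)$ is the largest number of nonzero weights $\phi_s(p)$ at any point $p$.

The marginal condition says that $\mathcal E_\phi=\mathcal E_{\mathbb Q}$ for unary energies.

**Definition 3.2 (Landscape properties).** An extension is *landscape-equivalent* if, for every energy and every admissible attractor, the local minima of $\mathcal E_\phi+\mathcal A$ on $\mathbb Q$ are strict and form the set (1). It is *localizing* if there is a continuous function $\mathcal A$ on $\mathbb Q$ such that $\mathcal E_\phi+\mathcal A$ has no fractional local minimum for any integer-valued $\mathcal E$.

The first property implies the second. Our constructions have the first, and our lower bounds assume only the second. For a localizing extension, each $\phi(p)$ is a probability distribution (Lemma A.1), and we write $S$ for a sample from it.

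**Distortion.** The *distortion* $L(\phi)$ is the least $L$ such that $\mathcal E_\phi\le L\,\mathcal E_{\mathbb Q}$ on $\mathbb Q$ whenever $\mathcal E$ is the square of a unary energy. Such squares include squared differences of subset sums and quadratic penalties for linear constraints. For probability-valued $\phi$, an equivalent condition is
$$\operatorname{Var}_{\phi(p)}\Big(\sum_i c_i(S_i)\Big)\le L\sum_i\operatorname{Var}_{p_i}(c_i)\qquad\text{for all }p,c.\tag{2}$$
Thus $1\le L(\phi)\le n$, by Cauchy–Schwarz. Pairwise independent rounding has $L(\phi)=1$.

## 4 LANDSCAPE EQUIVALENCE

Let $N^*(n,k,L)$ be the least cost of a landscape-equivalent extension with distortion at most $L$.

**Theorem 4.1 (Evaluation cost).** *There is an absolute constant $C$ such that, for all $n,k\ge2$ and $1\le L\le n$,*
$$\max\{k^{n/L},\,D+1\}\ \le\ N^*(n,k,L)\ \le\ (D+1)^2\,k^{Cn/L}.$$
*The lower bound holds for every localizing extension of distortion at most $L$. If $k$, $L$ and $n/(L\log n)$ tend to infinity, then $\log N^*=(1+o(1))(n/L)\log k$.*

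For binary variables, polynomial cost is therefore attainable exactly when $L=\Omega(n/\log n)$. The lower bound comes from an inequality that holds at every point. Let $\operatorname{Ent}$ denote Shannon entropy with natural logarithms.

**Theorem 4.2 (Entropy bound).** *Let $\phi$ be localizing.*

*(a) For every $p$, we have $\operatorname{Ent}(\phi(p))\ge L(\phi)^{-1}\sum_i\operatorname{Ent}(p_i)$.*

*(b) Suppose $\operatorname{Var}_{\phi(p)}(\sum_i c_i(S_i))\le\Lambda\sum_{i,a}c_i(a)^2$ for all $p$ and $c$. Then $\operatorname{Ent}(\phi(p))\ge(2\Lambda)^{-1}\sum_i(1-\|p_i\|_2^2)$ for every $p$.*

To see why (a) holds, consider a point where it fails by the largest amount. By (2), the joint entropy is more concave there than the scaled sum of marginal entropies. Their difference can have a minimum only if its linearization, which is the extension of some energy, curves upward. That energy has a fractional local minimum. The full proof is in Appendix A.

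**Rigidity.** LEMON's extension is known to be the only one that is affine in each block (Anonymous, 2027, Lemma A.1). The next result characterizes it by its landscape.

**Corollary 4.3.** *If a localizing extension satisfies $\mathcal E_\phi=\mathcal E_{\mathbb Q}$ for all pairwise energies, then it is the multilinear extension, and its cost is $k^n$.*

The landscape hypothesis is essential. Let $X,Y$ be independent and uniform on $[0,1)$, and round variable $i$ by applying the quantile function of $p_i$ to $X+iY \bmod 1$. This is the usual linear construction of pairwise independent variables, so it agrees with LEMON on all pairwise energies. Its outcomes are determined by an arrangement of $O(n^2k)$ lines, so its cost is only $O(n^4k^2)$.

The obstruction also survives additive errors.

**Corollary 4.4.** *Let $k=2$ and let $\phi$ be localizing. Suppose $|\mathcal E_\phi-\mathcal E_{\mathbb Q}|\le\varepsilon$ on $\mathbb Q$ for every max-cut edge term $\mathcal E(s)=\mathbb 1\{s_i=s_j\}$. Then $N(\phi)\ge\exp\big(n/(2+4\varepsilon n)\big)$.*

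## 5 SPARSE EXTENSIONS

**A sufficient criterion.** Write $d_s(p)=\sum_i(1-p_{i,s_i})$. Two properties of independent rounding are enough for its landscape.

**Lemma 5.1.** *A probability-valued extension is landscape-equivalent if it has the following properties.*

- **Splitting.** *For every fractional $p$ and every $r>0$, there is a random point $P\in\mathbb Q$ with $\|P-p\|\le r$, $\Pr[P\ne p]>0$ and $\mathbb E\,\phi(P)=\phi(p)$.*
- **Single flips.** *For every $s$, the $\phi(p)$-probability of differing from $s$ in two or more variables is $o(d_s(p))$ as $p\to v_s$.*

The Lovász extension fails the second condition. Take $n=k=2$ with $\mathcal E(1,1)=0$, $\mathcal E(1,2)=\mathcal E(2,1)=1$ and $\mathcal E(2,2)$ very negative. Then $(1,1)$ is a one-flip local minimum, but the relaxed objective decreases along the diagonal.

**Linear cost.** Cutting off the corners of $\mathbb Q$ before triangulating it removes this defect.

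**Proposition 5.2.** *There is a piecewise affine landscape-equivalent extension of cost at most $2(D+1)$.*

This is within a factor of two of the lower bound.

**Differentiability.** Gradient methods favor smoother objectives. Introduce cumulative coordinates $x_{i,a}=p_{i,1}+\dots+p_{i,a}$, with $x_{i,0}=0$. Let $\Phi$ be the standard normal distribution function and put $\theta_{i,a}=\Phi^{-1}(x_{i,a})\in[-\infty,\infty]$. Fix pairwise nonparallel unit vectors $w_1,\dots,w_n\in\mathbb R^2$. For a standard Gaussian $G\in\mathbb R^2$, set
$$S_i=a\quad\Longleftrightarrow\quad\theta_{i,a-1}<\langle w_i,G\rangle\le\theta_{i,a}.\tag{3}$$
For $k=2$, this is a rank-two case of the Gaussian extension of Adamczyk et al. (2026). What we add is its landscape.

**Theorem 5.3 (Planar Gaussian extension).** *The law of (3) is a landscape-equivalent extension of cost at most $1+D(D+1)/2$. It is $C^1$ on the relative interior of every face of $\mathbb Q$.*

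**Prescribed distortion.** To approach the lower bound, we round with uniform random numbers whose digits are shared. Small groups of variables share the leading digit, and progressively larger groups share the later ones. We then modify the extension so that only single flips occur near a vertex.

**Theorem 5.4 (Shared-digit extension).** *For every $\delta>0$ there is a constant $C_\delta$ with the following property. Whenever $C_\delta\le L\le n$, some landscape-equivalent extension has distortion at most $L$ and cost at most*
$$(D+1)^2\,(C_\delta k)^{1+(1+\delta)n/L}.$$
*Its nonzero weights at a given point can be computed in $\operatorname{poly}(nk)$ times this many arithmetic operations.*

Appendices B and C contain the proofs.

## 6 CONCLUSION

A linear extension with exact marginals can have any two of three properties: polynomial cost, agreement with LEMON on pairwise energies, and landscape equivalence for all energies. It cannot have all three, and Theorem 4.1 measures the trade-off. For number partitioning, Theorem 5.4 with $L=n$ gives a landscape-equivalent objective that can be evaluated exactly at every point in polynomially many arithmetic operations.

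The lower bounds count energy values for an extension that must serve all energies. They do not restrict closed forms for structured energies or noisy sampling estimates. We make no claim about convergence or practical performance. We also leave open whether the bound of Theorem 5.4 can be attained by a differentiable extension.

# Appendix

## A LOWER BOUND PROOFS

For $T\subseteq\mathbb H$, write $Z_T=\{p\in\mathbb Q:\operatorname{supp}\phi(p)\subseteq T\}$.

**Lemma A.1.** *Let $\phi$ be localizing. Then every $\phi(p)$ is a probability distribution. Moreover, for any real energy $\mathcal E$ and any $T$, no fractional point of $Z_T$ is a strict local minimum of the restriction of $\mathcal E_\phi$ to $Z_T$.*

*Proof.* Let $\mathcal A$ be as in Definition 3.2, and put $\omega=\max\mathcal A-\min\mathcal A$. For a positive integer $t$, the function $t\phi_s+\mathcal A$ attains its global minimum at a vertex, where $\phi_s\ge0$. Hence $t\phi_s\ge-\omega$ everywhere. Letting $t\to\infty$ gives $\phi_s\ge0$. The weights sum to one by the marginal condition.

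Suppose a fractional $p^*$ is a strict local minimum on $Z_T$. Choose a small $r>0$ such that $K=\{p\in\mathbb Q:\|p-p^*\|\le r\}$ contains no vertex and $\mathcal E_\phi>\mathcal E_\phi(p^*)$ on $(K\cap Z_T)\setminus\{p^*\}$. Let $\Sigma=\{p\in\mathbb Q:\|p-p^*\|=r\}$.

The set of $p\in\Sigma$ with $\mathcal E_\phi(p)\le\mathcal E_\phi(p^*)$ is compact and misses $Z_T$. On this set, the mass of $\phi(p)$ outside $T$ is therefore bounded away from zero. For large $M$, the energy $\mathcal E'=\mathcal E+M\mathbb 1_{\mathbb H\setminus T}$ satisfies $\mathcal E'_\phi>\mathcal E'_\phi(p^*)$ on $\Sigma$. By compactness, the gap is at least some $c>0$.

Take $t$ with $tc>1+\omega$, and let $\mathcal E''=\lfloor t\mathcal E'\rfloor$. Then $t\mathcal E'_\phi-1\le\mathcal E''_\phi\le t\mathcal E'_\phi$, so $\mathcal E''_\phi+\mathcal A$ is larger everywhere on $\Sigma$ than at $p^*$. Its minimum over $K$ is attained off $\Sigma$ and is a fractional local minimum on $\mathbb Q$. This contradicts localization. □

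*Proof of Theorem 4.2.* We treat both parts together.

- In case (a), put $\Psi(p)=\sum_i\operatorname{Ent}(p_i)$ and $\lambda_0=L(\phi)$.
- In case (b), put $\Psi(p)=\sum_i(1-\|p_i\|_2^2)$ and $\lambda_0=2\Lambda$.

It suffices to show that $F(p)=\lambda\operatorname{Ent}(\phi(p))-\Psi(p)$ is nonnegative for every $\lambda>\lambda_0$.

The function $F$ is continuous and vanishes at the vertices. If it takes a negative value, it has a fractional global minimizer $p^*$. Let $\mu^*=\phi(p^*)$ and $T=\operatorname{supp}\mu^*$. For $p\in Z_T$, put
$$\mu=\phi(p),\qquad\chi^2=\sum_{s\in T}\frac{(\mu_s-\mu_s^*)^2}{\mu_s^*}.$$
The marginal condition gives $\operatorname{supp}p_i\subseteq\operatorname{supp}p_i^*$. It also gives $\chi^2>0$ when $p\ne p^*$.

For a unary function $f=\sum_ic_i(s_i)$, Cauchy–Schwarz yields
$$\Big(\sum_{i,a}c_i(a)(p_{i,a}-p^*_{i,a})\Big)^2=(\mathbb E_\mu f-\mathbb E_{\mu^*}f)^2\le\chi^2\operatorname{Var}_{\mu^*}f.\tag{4}$$

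In case (a), take $c_i(a)=(p_{i,a}-p^*_{i,a})/p^*_{i,a}$ on the support of $p_i^*$, and zero elsewhere. Let $X=\sum(p_{i,a}-p^*_{i,a})^2/p^*_{i,a}$, summed over these supports. The left side of (4) is $X^2$, and $\sum_i\operatorname{Var}_{p_i^*}(c_i)=X$. Hence (2) gives $X\le\lambda_0\chi^2$.

In case (b), take $c_i(a)=p_{i,a}-p^*_{i,a}$. Then (4) gives $\|p-p^*\|_2^2\le\Lambda\chi^2$.

Let $u$ be the affine tangent to $\Psi$ at $p^*$ within the smallest face containing $p^*$, extended affinely to $\mathbb Q$. The difference $u(p)-\Psi(p)$ equals $(\tfrac12+o(1))X$ in case (a), and $\|p-p^*\|_2^2$ in case (b). Since $\phi$ is continuous, Taylor expansion gives, as $p\to p^*$ in $Z_T$,
$$\Psi(p)\ge u(p)-\big(\tfrac{\lambda_0}2+o(1)\big)\chi^2,\qquad
\operatorname{Ent}(\mu)=\sum_{s\in T}\mu_s\log\frac1{\mu_s^*}-\big(\tfrac12+o(1)\big)\chi^2.$$

Define $\mathcal E(s)=\lambda\log(1/\mu_s^*)-u(v_s)$ on $T$, and $\mathcal E(s)=0$ elsewhere. The marginal condition gives $\sum_s\mu_su(v_s)=u(p)$. Therefore $F(p^*)=\mathcal E_\phi(p^*)$, and
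$$\mathcal E_\phi(p^*)=F(p^*)\le F(p)\le\mathcal E_\phi(p)-\big(\tfrac{\lambda-\lambda_0}2+o(1)\big)\chi^2.$$
Thus $p^*$ is a strict local minimum of $\mathcal E_\phi$ on $Z_T$, contradicting Lemma A.1. □

*Proof of Corollary 4.3.* The square of a unary energy is pairwise, so $L(\phi)=1$. Theorem 4.2(a) gives $\operatorname{Ent}(\phi(p))\ge\sum_i\operatorname{Ent}(p_i)$. The reverse inequality always holds, with equality only for the product distribution. □

*Proof of Corollary 4.4.* Let $Y_i=\mathbb 1\{S_i=1\}$. The error on edge $\{i,j\}$ equals $2\operatorname{Cov}(Y_i,Y_j)$, so each such covariance has absolute value at most $\varepsilon/2$. Hence
$$\operatorname{Var}\Big(\sum_i a_iY_i\Big)\le\Big(\frac14+\frac{\varepsilon n}2\Big)\|a\|_2^2.$$
With $a_i=c_i(1)-c_i(2)$ we have $a_i^2\le2(c_i(1)^2+c_i(2)^2)$. Theorem 4.2(b) therefore applies with $\Lambda=\frac12+\varepsilon n$. Evaluate it at uniform marginals and use $\log N(\phi)\ge\operatorname{Ent}(\phi(p))$. □

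*Proof of Theorem 4.1.* Theorem 4.2(a) at uniform marginals gives $N(\phi)\ge k^{n/L}$. The convex hulls of sets of at most $D$ vertices have $D$-dimensional volume zero and cannot cover $\mathbb Q$. Hence $N(\phi)\ge D+1$.

For the upper bound, take $\delta=1$ in Theorem 5.4, and assume without loss of generality that $C_1\ge1$. If $L\ge C_1$, then $k\ge2$ and $n/L\ge1$ give
$$(C_1k)^{1+2n/L}\le k^{3(1+\log_2C_1)n/L}.$$
If $L<C_1$, use the multilinear extension, whose cost is $k^n\le k^{C_1n/L}$.

In the stated asymptotic regime, Theorem 5.4 gives $\log N^*\le(1+\delta+o(1))(n/L)\log k$ for every fixed $\delta>0$. □

## B CONSTRUCTING SPARSE EXTENSIONS

On an edge of $\mathbb Q$, the marginals determine a probability-valued extension uniquely, so every such extension is affine there. Also, splitting holds at any point in the relative interior of a segment on which $\phi$ is affine.

*Proof of Lemma 5.1.* Let $\mathcal H=\mathcal E_\phi+\mathcal A$. For fractional $p$, splitting gives $\mathbb E\,\mathcal E_\phi(P)=\mathcal E_\phi(p)$. By the marginal condition, it also gives $\mathbb EP=p$. Strict concavity of $\mathcal A$ then yields $\mathbb E\,\mathcal H(P)<\mathcal H(p)$. Since $r$ is arbitrary, $p$ is not a local minimum.

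Near $v_s$, the single-flip condition shows that the flip $i\to b$ has weight $p_{i,b}+o(d_s(p))$. Therefore
$$\mathcal H(p)=\mathcal E(s)+\sum_i\sum_{b\ne s_i}p_{i,b}\big(\Delta_i^b(s)+\rho_i\big)+o(d_s(p)).$$
If every coefficient is positive, $v_s$ is a strict local minimum. Otherwise choose $i,b$ with $\Delta_i^b(s)+\rho_i\le0$, and move a fraction $t>0$ along that edge. By strict concavity of $\alpha_i$, the change in $\mathcal H$ is less than $t(\Delta_i^b(s)+\rho_i)\le0$. Thus $v_s$ is not a local minimum. □

*Proof of Proposition 5.2.* The sets $\{p\in\mathbb Q:d_s(p)\le\frac14\}$ are disjoint simplices. Cutting them off leaves the convex polytope
$$\{p\in\mathbb Q:d_s(p)\ge\tfrac14\text{ for all }s\}.$$
Each vertex of this polytope is a vertex of one of the simplices $\{d_s=\frac14\}$, and so lies on an edge of $\mathbb Q$. Triangulate the polytope without adding vertices, and put the corners back.

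Every node of the resulting triangulation of $\mathbb Q$ lies on an edge of $\mathbb Q$. Give it the unique distribution with the correct marginals, which has at most two atoms, and interpolate affinely. The cost is at most $2(D+1)$.

A fractional point lies in the relative interior of a positive-dimensional cell or of an edge of $\mathbb Q$, so splitting holds. On the corner at $v_s$, only $s$ and its flips have positive weight. Lemma 5.1 applies. □

*Proof of Theorem 5.3.* The marginals in (3) are correct. Changing $x$ to $x'$ changes $S$ with probability at most $\|x-x'\|_1$, so $\phi$ is continuous. The finite thresholds define at most $D$ lines. These cut the plane into at most $1+D(D+1)/2$ regions, and $S$ is constant on each.

**Splitting.** We use the Brownian martingale familiar from Eldan (2015). Write $G=B_1$ for a planar Brownian motion $B$. For $t<1$, let $P_t\in\mathbb Q$ have cumulative coordinates
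$$\Phi\Big(\frac{\theta_{i,a}-\langle w_i,B_t\rangle}{\sqrt{1-t}}\Big).$$
Given the path up to time $t$, the vector $(B_1-B_t)/\sqrt{1-t}$ is standard Gaussian. The conditional law of $S$ is therefore $\phi(P_t)$, so $\phi(P_t)$ is a bounded continuous martingale starting at $\phi(p)$.

Let $\tau$ be the smaller of $1/2$ and the first time at which $\|P_t-p\|=r$. Optional stopping gives $\mathbb E\,\phi(P_\tau)=\phi(p)$. If $p$ is fractional, some threshold is finite, so $P_{1/2}\ne p$ almost surely. Hence $P_\tau\ne p$ almost surely.

**Single flips.** This is the tail independence of Gaussian pairs (Sibuya, 1960). Suppose $0<d_s(p)<1/2$, and define $z>0$ by $\Phi(-z)=d_s(p)$. If $S_i\ne s_i$, then $|\langle w_i,G\rangle|\ge z$. If also $S_j\ne s_j$, then $|\langle w_i\pm w_j,G\rangle|\ge2z$ for one choice of sign.

The vectors are nonparallel, so $\gamma=\frac12\max_{i\ne j,\pm}\|w_i\pm w_j\|<1$. The probability of two or more changes is at most
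$$4\binom n2\Phi(-z/\gamma)=o(\Phi(-z))\qquad(z\to\infty).$$
Lemma 5.1 now gives landscape equivalence.

**Differentiability.** On a given face, discard the labels that have probability zero throughout it. In its relative interior, the remaining finite thresholds are strictly ordered within each variable and form smooth coordinates.

Condition on $\langle w_i,G\rangle=t$. No other $w_j$ is parallel to $w_i$, so the conditional law of $(S_j)_{j\ne i}$ is continuous in $t$ and the thresholds. Each weight $\phi_s$ is an integral of such a conditional probability against $\Phi'(t)\,dt$, between consecutive thresholds of variable $i$. Its partial derivatives in those thresholds therefore exist and are continuous. This holds for every $i$. □

## C THE SHARED-DIGIT EXTENSION

We prove Theorem 5.4. We identify $\mathbb Q$ with its image in the $D$ cumulative coordinates $x_{i,a}$, $1\le a<k$.

### C.1 SHARED DIGITS

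Fix integers $g\ge2$ and $1\le\ell\le n$. Let $\beta=2^\nu$ satisfy $g^2k\le\beta<2g^2k$. Let $J$ be the least positive integer with $\ell g^J\ge n$.

For each level $j\in[J]$, divide $[n]$ into consecutive blocks of length $\ell g^{j-1}$, allowing the last to be shorter. These partitions are nested. The total number $R$ of blocks satisfies
$$R\le\frac g{g-1}\,\frac n\ell+J\le1+\Big(\frac g{g-1}+\frac1{\log g}\Big)\frac n\ell.\tag{5}$$

Give every block an independent uniform digit in $\{0,\dots,\beta-1\}$. Let $\xi_{j,i}$ be the digit of the level-$j$ block containing $i$, and let $V$ be independent and uniform on $[0,1)$. Define
$$U_i=\sum_{j=1}^J\xi_{j,i}\beta^{-j}+V\beta^{-J},\qquad S_i=a\iff x_{i,a-1}\le U_i<x_{i,a}.$$
Each $U_i$ is uniform, so the law $\psi(p)$ of $S$ is an extension.

**Lemma C.1.** *We have $N(\psi)\le(D+1)\beta^R$ and $L(\psi)\le\ell g/(g-1)$.*

*Proof.* With the digits fixed, $S$ changes at most $D$ times as $V$ increases. This bounds the cost.

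For the distortion, center each $f_i=c_i(S_i)$. For $1\le j\le J+1$, let $\mathcal F_j$ be generated by $V$ and the digits of levels at least $j$. Put $M_{i,j}=\mathbb E[f_i\mid\mathcal F_j]$ and $M_{i,J+2}=0$.

For $j\le J$, the increments $M_{i,j}-M_{i,j+1}$ from different level-$j$ blocks are independent and centered given $\mathcal F_{j+1}$. For $j=J+1$, regard $[n]$ as one block, of size at most $\ell g^J$. Orthogonality of martingale increments and Cauchy–Schwarz within each block give
$$\operatorname{Var}\Big(\sum_if_i\Big)\le\sum_{t=0}^J\ell g^t\sum_i\operatorname{Var}(M_{i,t+1}).\tag{6}$$

Let $t\ge1$. Given $\mathcal F_{t+1}$, the variable $U_i$ is uniform on $\beta^t$ equally spaced points. The number of these in the interval for label $a$ has mean $p_{i,a}\beta^t$ and equals the floor or the ceiling of this mean. Its variance is therefore at most $p_{i,a}\beta^t$. By the triangle inequality for standard deviations and Cauchy–Schwarz,
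$$\operatorname{Var}(M_{i,t+1})\le\Big(\sum_a|c_i(a)|\sqrt{p_{i,a}\beta^{-t}}\Big)^2\le k\beta^{-t}\operatorname{Var}f_i\le g^{-2t}\operatorname{Var}f_i.$$
The final bound also holds for $t=0$, since $M_{i,1}=f_i$. Substituting in (6) and summing the geometric series proves the claim. □

### C.2 SEGMENTS THROUGH THE NODES

Put $h=\beta^{-J}\le1/8$. Consider the hyperplanes on which a coordinate, or a difference of two coordinates, belongs to $h\mathbb Z$. They cut $\mathbb Q$ into simplices (Freudenthal, 1942), which we call *cells*. The *nodes* of this triangulation are the points of $\mathbb Q\cap h\mathbb Z^D$. Two nodes differing by $h$ times a nonzero $0/1$ vector span an edge. Each cell contains at most one vertex of $\mathbb Q$.

The map $\psi$ is affine on each cell. Indeed, inside a cell the integer parts of the numbers $x_{i,a}/h$ and the order of their fractional parts are fixed. Given the digits, $S$ depends only on which gap between fractional parts contains $V$, and the gap lengths are affine.

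For $1\le m\le\nu J$, call the blocks of level $\lceil m/\nu\rceil$ the *$m$-blocks*. Within an $m$-block, the numbers $U_i$ have the same binary digits from position $m$ onward.

For a fractional node $q$, let $m=m(q)\ge1$ be least such that $2^mq$ is integral. Call a coordinate *odd* if it is an odd multiple of $2^{-m}$. Let $B$ be the first $m$-block that has an odd coordinate, and let $u$ be the indicator vector of the odd coordinates of variables in $B$. Define
$$I_q=\{q+tu:|t|\le2^{-m}\}.$$
This segment lies in $\mathbb Q$, because within each variable the moving coordinates cannot pass a fixed coordinate, $0$ or $1$. It is a union of edges of the triangulation.

**Lemma C.2.** *Let $q$ be a fractional node.*

*(a) The map $\psi$ is affine on $I_q$.*

*(b) Repeatedly passing from a fractional node to an endpoint of its segment reaches a vertex of $\mathbb Q$ within $\nu R$ steps.*

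*(c) If $q'\ne q$ is a node in the relative interior of $I_q$, then $m(q')>m(q)$ and $I_{q'}\subseteq I_q$.*

*Proof.* (a) Condition on the first $m-1$ binary digits of $U_i$ for $i\in B$, and on the first $m$ binary digits for $i\notin B$. The fractional part $W$ of $2^{m-1}U_i$ is common to all $i\in B$ and remains uniform. Every comparison with a fixed threshold is now decided. Every comparison with a moving threshold is either decided or equivalent to $W<\frac12+2^{m-1}t$. The conditional law of $S$ is therefore affine in $t$.

(b) At either endpoint, $B$ contains no odd multiple of $2^{-m}$, and all other blocks are unchanged. Unless a vertex has been reached, the next step uses a later $m$-block or a smaller $m$. There are $\nu R$ pairs consisting of a position $m$ and an $m$-block.

(c) Write $q'=q+tu$, where $t$ is an odd multiple of $2^{-m'}$ with $m'>m$. Then $m(q')=m'$, and the odd coordinates of $q'$ are exactly those in the support of $u$. They lie in one $m'$-block, since the blocks are nested. Hence $I_{q'}=\{q+t'u:|t'-t|\le2^{-m'}\}\subseteq I_q$. □

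### C.3 REPLACING THE CORNERS

The *corners* $K_s=\{p\in\mathbb Q:d_s(p)\le h/2\}$ are disjoint simplices. Every node other than $v_s$ has $d_s\ge h$, so $K_s$ meets only cells containing $v_s$.

For $z\in K_s$, let $\kappa(z)$ give mass $z_{i,b}$ to each flip $i\to b$ of $s$, and the remaining mass to $s$. This distribution has marginals $z$ and is affine on $K_s$.

Form $I_q^\circ$ from $I_q$ by replacing any endpoint that is a vertex $v_s$ with the point of $I_q$ where $d_s=h/2$. The node $q$ remains in its relative interior. Define $\phi$ by four rules.

1. On each corner, set $\phi=\kappa$.
2. At a fractional node $q$, interpolate linearly between the endpoints of $I_q^\circ$. This recursion terminates by Lemma C.2(b).
3. On each cell containing no vertex of $\mathbb Q$, interpolate affinely between its nodes.
4. Any remaining point $p$ lies in a cell containing some $v_s$. The ray from $v_s$ through $p$ meets $\{d_s=h/2\}$ at a point $z$ and the face opposite $v_s$ at a point $w$. Interpolate linearly between $z$ and $w$.

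These rules are continuous on each closed cell and agree on common faces. Interpolation preserves the marginal condition, so $\phi$ is a probability-valued extension.

**Lemma C.3.** *The extension $\phi$ is landscape-equivalent.*

*Proof.* The single-flip condition follows from Rule 1. For splitting, we place each fractional point in the relative interior of a segment on which $\phi$ is affine.

This is immediate for points covered by Rule 4 and for points covered by Rule 3 that are not nodes. It is also immediate for nonextreme points of a corner. The fractional extreme points of a corner lie inside edges of $\mathbb Q$, where $\phi$ is affine.

It remains to treat a fractional node $q$. Let $\lambda$ be the affine map on $I_q^\circ$ that agrees with $\phi$ at both endpoints. Rule 2 gives $\phi(q)=\lambda(q)$. Let $q'$ be another interior node of $I_q$. By Lemma C.2(c), each endpoint of $I_{q'}^\circ$ is either an endpoint of $I_q^\circ$ or an interior node of $I_q$ with a smaller value of $m$. Induction on $m(q')$ gives $\phi(q')=\lambda(q')$. Rules 3 and 4 then give $\phi=\lambda$ on all of $I_q^\circ$. Lemma 5.1 applies. □

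**Lemma C.4.** *We have $N(\phi)\le(D+1)N(\psi)$ and $L(\phi)\le L(\psi)+2$.*

*Proof.* Each of Rules 2–4 writes a point as a convex combination within a convex set on which $\psi$ is affine. Expanding the rules produces a finitely supported random point $Z$ in the union of the corners, with
$$\phi(p)=\mathbb E\,\kappa(Z),\qquad\psi(p)=\mathbb E\,\psi(Z),\qquad p=\mathbb EZ.$$
If $z\in K_s$, a union bound gives $\psi_s(z)\ge1-h/2>0$. Every corner that $Z$ visits therefore belongs to some $s\in\operatorname{supp}\psi(p)$. The distribution $\kappa$ on that corner uses only $s$ and its $D$ flips. This proves the cost bound.

Let $f=\sum_ic_i(S_i)$. Its means under $\kappa(Z)$ and $\psi(Z)$ are equal, because the marginals are. Applying the law of total variance to both mixtures gives
$$\operatorname{Var}_{\phi(p)}f\le\operatorname{Var}_{\psi(p)}f+\mathbb E\operatorname{Var}_{\kappa(Z)}f.$$

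Fix $z\in K_s$, and shift each $c_i$ so that $c_i(s_i)=0$. Under $\kappa(z)$, at most one summand of $f$ is nonzero. Also, $(\mathbb E_{z_i}c_i)^2\le(h/2)\,\mathbb E_{z_i}c_i^2$ by Cauchy–Schwarz. Hence
$$\operatorname{Var}_{\kappa(z)}f\le\sum_i\mathbb E_{z_i}c_i^2\le2\sum_i\operatorname{Var}_{z_i}(c_i).$$
Finally, $\mathbb E\operatorname{Var}_{Z_i}(c_i)\le\operatorname{Var}_{p_i}(c_i)$, again by total variance. Thus (2) holds for $\phi$ with constant $L(\psi)+2$. □

*Proof of Theorem 5.4.* Choose $g$, depending only on $\delta$, such that
$$\Big(\frac g{g-1}+\frac1{\log g}\Big)\frac g{g-1}<1+\delta.$$
Put $\ell=\lfloor(L-2)(g-1)/g\rfloor$. As $L\to\infty$, we have $L/\ell\to g/(g-1)$. We may therefore choose $C_\delta\ge2g^2$ so that $C_\delta\le L\le n$ implies $1\le\ell\le n$ and, by (5), $R\le1+(1+\delta)n/L$.

By Lemmas C.1, C.3 and C.4, the extension $\phi$ is landscape-equivalent, has distortion at most $L$, and has cost at most
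$$(D+1)^2\beta^R\le(D+1)^2(C_\delta k)^{1+(1+\delta)n/L}.$$

To compute $\phi(p)$, locate a cell containing $p$ by sorting fractional parts. Rules 1, 3 and 4 reduce the computation to at most $D+1$ nodes and one corner point. By Lemma C.2(b), the recursion of Rule 2 has at most $2^{\nu R}=\beta^R$ leaves for each node. Each step takes $\operatorname{poly}(nk)$ arithmetic operations. □
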